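# A Short Convergence Proof for the Inexact Dynamic Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Kiwiel's convergence theorem for the inexact dynamic bundle method. This method minimizes a convex function $f:\mathbb{R}^n\to\mathbb{R}$ over $\mathbb{R}^n_+$, using affine minorants of unknown accuracy and a varying set of free variables. Suppose it performs infinitely many iterations, and the oracle errors at its stability centers have a finite upper limit $\varepsilon$. Then the centers are asymptotically $\varepsilon$-optimal, and if the optimal value is finite, the optimality measures tested by the method vanish along a subsequence. Our proof treats null steps by a linear recursion for the predicted decrease, and working sets by a coordinatewise bound. It also shows that, for $f$ finite on $\mathbb{R}^n$, the original assumption of a locally bounded oracle can be dropped.

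**Keywords** Nondifferentiable optimization · Convex programming · Proximal bundle methods · Inexact oracles

**Mathematics Subject Classification** 65K05 · 90C25

## 1 Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex and let $C:=\mathbb{R}^n_+$. This note concerns the problem

$$f_*:=\inf\{\,f(u):u\in C\,\},\tag{1.1}$$

whose value may be unattained or equal to $-\infty$. The objective is known through an *oracle*, which answers a query $u^j\in C$ with an affine minorant

$$f_j(\cdot):=f_u^j+\langle g^j,\cdot-u^j\rangle\le f(\cdot).\tag{1.2}$$

The *error* $f(u^j)-f_u^j\ge0$ is not revealed.

Kiwiel [4] adapted the proximal bundle method to such oracles by increasing the stepsize whenever the errors spoil the predicted decrease. A general theory for inexact oracles is given in [9]. For exact oracles, Belloni and Sagastizábal [1] studied *dynamic* methods, whose subproblems involve only a working set of variables. The method of Kiwiel [6] has both features. Its main convergence result, [6, Thm. 3.6], is the theorem we reprove, for the same algorithm and with all of its conclusions.

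The main difficulty lies in an infinite series of null steps. A classical estimate (see [2]) shows that the distance $s_k$ between consecutive trial points then vanishes. For exact oracles one can finish quickly, because the model error is controlled by $s_k$; see [7, Lems. 2–3] and [8, Sect. 4.2] for recent versions, and [3] for an approach via a quadratic recursion. Inexact values, however, need not be close at nearby points. The proof in [6, Lem. 3.3], which comes from [5], therefore bounds the model error through differences of subproblem values and of prox terms, and shows that each of these vanishes.

We keep the classical estimate and the usual distinction between types of steps, and simplify the rest in three ways.

- Model errors are not estimated at all. In a series of null steps, the predicted decreases satisfy $v_{k+1}\le\kappa v_k+|g^{k+1}|s_k$, where $\kappa<1$ is the descent parameter. The inequality behind this recursion also bounds $g^{k+1}$, so local boundedness of the oracle need not be assumed.
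- The optimality estimate on $C$ is read off from the coefficients of a single affine minorant. No linearizations of indicator functions or projections onto normal cones are needed.
- We assume once that the optimality measure stays away from zero. Then descent steps and stepsize corrections are finite in number, each by one displayed inequality, and no discussion of limiting stepsizes is needed.

Sect. 2 states the method and its basic inequalities. Sect. 3 proves the theorem, and Rem. 3.6 compares the proof with the original one. The finite termination and proximal-projection results of [6] are not treated here.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $l_1$-norm, and $\operatorname{supp}u:=\{i:u_i\ne0\}$. Other symbols follow [6] where possible.

## 2 The inexact dynamic bundle method

### 2.1 The aggregate linearization and an optimality estimate

At iteration $k$ the method holds:

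- a convex *model* $\check f_k:\mathbb{R}^n\to\mathbb{R}$ with $\check f_k\le f$, and a *stepsize* $t_k>0$;
- a *working set* $I_k\subset\{1,\dots,n\}$, which defines $C_k:=\{u\in C:\operatorname{supp}u\subset I_k\}$;
- a *stability center* $\hat u^k\in C_k$, with oracle value $f_{\hat u}^k$ and unknown error $e_k:=f(\hat u^k)-f_{\hat u}^k\ge0$.

From these it computes

$$u^{k+1}:=\arg\min\Big\{\check f_k(u)+\tfrac1{2t_k}|u-\hat u^k|^2:u\in C_k\Big\},\qquad p^k:=(\hat u^k-u^{k+1})/t_k.\tag{2.1}$$

At a minimizer of a finite convex function over a convex set, the negative of some subgradient is normal to the set [10, Thm. 27.4]. For (2.1), this gives $\hat g^k\in\partial\check f_k(u^{k+1})$ such that

$$\hat g_i^k\ge p_i^k\quad\text{for }i\in I_k,\qquad\langle\hat g^k,u^{k+1}\rangle=\langle p^k,u^{k+1}\rangle.\tag{2.2}$$

Any such $\hat g^k$ may be used to form the *aggregate linearization*

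$$\bar f_k(\cdot):=\check f_k(u^{k+1})+\langle\hat g^k,\cdot-u^{k+1}\rangle\le\check f_k(\cdot)\le f(\cdot).\tag{2.3}$$

The *predicted decrease* $v_k$, its *regularized* version $w_k$, and the *optimality measure* $V_k$ are

$$v_k:=f_{\hat u}^k-\check f_k(u^{k+1}),\qquad w_k:=v_k-\tfrac{t_k}2|p^k|^2,\qquad V_k:=\max\big\{|p^k|,\ v_k+\langle p^k,u^{k+1}\rangle\big\}.\tag{2.4}$$

**Lemma 2.1** (1) *If $\hat g_i^k\ge-V_k$ for all $i\notin I_k$, then*

$$f_{\hat u}^k\le f(u)+V_k(1+|u|_1)\quad\text{for all }u\in C.\tag{2.5}$$

(2) *For all $u\in C_k$,*

$$f_{\hat u}^k-\bar f_k(u)\le w_k+\tfrac1{2t_k}\big(|u-\hat u^k|^2-|u-u^{k+1}|^2\big).\tag{2.6}$$

(3) *We have*

$$\tfrac{t_k}2|p^k|^2\le w_k+e_k\qquad\text{and}\qquad V_k\le\max\big\{|p^k|,\ w_k+|p^k||\hat u^k|\big\}.\tag{2.7}$$

*Proof* By (2.2)–(2.4), for all $u$,

$$f_{\hat u}^k-\bar f_k(u)=v_k+\langle p^k,u^{k+1}\rangle-\langle\hat g^k,u\rangle.\tag{2.8}$$

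(1) For $i\in I_k$ we also have $\hat g_i^k\ge p_i^k\ge-V_k$. Hence for $u\ge0$ the right side of (2.8) is at most $V_k+V_k|u|_1$. Now use $\bar f_k\le f$.

(2) For $u\in C_k$, (2.2) gives $\langle\hat g^k,u\rangle\ge\langle p^k,u\rangle$. So the right side of (2.8) is at most $v_k+\langle p^k,u^{k+1}-u\rangle$. This equals the right side of (2.6), since $\hat u^k=u^{k+1}+t_kp^k$.

(3) For the first bound, put $u=\hat u^k$ in (2.6) and use $\bar f_k\le f$. For the second, note that $v_k+\langle p^k,u^{k+1}\rangle=v_k-t_k|p^k|^2+\langle p^k,\hat u^k\rangle\le w_k+|p^k||\hat u^k|$. □

### 2.2 The method

**Algorithm 2.2** (Kiwiel [6, Alg. 2.3])

**Step 0** (*Start*). Take $u^1\in C$, $\kappa\in(0,1)$, $t_1\ge t_{\min}>0$ and $I_1\supset\operatorname{supp}u^1$. Obtain $f_1$ from the oracle. Put $\bar f_0:=f_1$, $\hat u^1:=u^1$, $f_{\hat u}^1:=f_u^1$ and $k:=1$.

**Step 1** (*Model*). Take any convex function $\check f_k$ with $\max\{\bar f_{k-1},f_k\}\le\check f_k\le f$.

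**Step 2** (*Subproblem*). Compute the quantities in (2.1)–(2.4).

**Step 3** (*Extension*). If $\hat g_i^k<-V_k$ for some $i\notin I_k$, replace $I_k$ by any strictly larger working set and return to Step 2.

**Step 4** (*Stopping test*). Stop if $V_k=0$.

**Step 5** (*Correction*). If $w_k<0$, multiply $t_k$ by 10 and return to Step 2.

**Step 6** (*Oracle call*). Obtain $f_{k+1}$ from the oracle at $u^{k+1}$. If $f_u^{k+1}\le f_{\hat u}^k-\kappa v_k$, make a *descent step*: $(\hat u^{k+1},f_{\hat u}^{k+1}):=(u^{k+1},f_u^{k+1})$. Otherwise make a *null step*: $(\hat u^{k+1},f_{\hat u}^{k+1}):=(\hat u^k,f_{\hat u}^k)$.

**Step 7** (*Updates*). After a descent step, take any $t_{k+1}\ge t_{\min}$ and $I_{k+1}\supset\operatorname{supp}\hat u^{k+1}$. After a null step, put $I_{k+1}:=I_k$ and take $t_{k+1}\in[t_{\min},t_k]$, with $t_{k+1}=t_k$ if a correction has occurred since the last descent step (or since the start, if there was none). Go to Step 1 with $k:=k+1$.

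**Remark 2.3** (1) Only the notation differs from [6], which works with $\varepsilon_k:=v_k-t_k|p^k|^2$. Since $\varepsilon_k+\langle p^k,\hat u^k\rangle=v_k+\langle p^k,u^{k+1}\rangle$, the measure $V_k$ is the same. The tests $\zeta_k>V_k$ and $v_k<-\varepsilon_k$ of [6] are those of Steps 3 and 5, and $e_k$ is denoted there by $\varepsilon_f^{\ell(k)}$.

(2) The updates preserve $\hat u^k\in C_k$ and $t_k\ge t_{\min}$. Because of Step 3, estimate (2.5) holds at every execution of Step 4. Because of Step 5, at Step 6 we have

$$0\le w_k\le v_k\qquad\text{and}\qquad t_{\min}|p^k|^2\le2v_k.\tag{2.9}$$

In particular, $f_{\hat u}^k$ is nonincreasing.

## 3 Convergence

We shall show that no infinite run of the method has the following property:

$$\inf_kf_{\hat u}^k>-\infty,\quad\text{and there is }\delta>0\text{ such that }V_k\ge\delta\text{ at every execution of Step 4.}\tag{3.1}$$

### 3.1 The case of infinitely many descent steps

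**Lemma 3.1** *Under* (3.1), *only finitely many descent steps occur.*

*Proof* Suppose not. Along the descent steps, $\kappa v_k\le f_{\hat u}^k-f_{\hat u}^{k+1}\to0$, so $v_k\to0$ and $p^k\to0$ by (2.9). Hence at all sufficiently late descent steps, $V_k\ge\delta$ forces $\langle p^k,u^{k+1}\rangle\ge\delta/2$ in (2.4), and therefore

$$|\hat u^k|^2=|u^{k+1}+t_kp^k|^2\ge|\hat u^{k+1}|^2+t_{\min}\delta.$$

Null steps do not move the center, so $|\hat u^k|^2$ eventually becomes negative, a contradiction. □

### 3.2 The case of infinitely many returns to Step 2

**Lemma 3.2** *Under* (3.1), *only finitely many extensions and corrections occur.*

*Proof* By Lemma 3.1, from some point on there are no descent steps, so that $\hat u^k=\hat u$ and $e_k=e$ are fixed. From then on the working set never shrinks, so it is extended at most $n$ times. When a correction is made, we have $w_k<0$, and (2.7) yields

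$$\delta\le V_k\le(1+|\hat u|)\,|p^k|\le(1+|\hat u|)\,(2e/t_k)^{1/2}.$$

Thus corrections are made only when $t_k\le2e(1+|\hat u|)^2/\delta^2$. Each one multiplies the stepsize by 10, and after the first one Step 7 cannot reduce it. Hence there are finitely many. □

### 3.3 The case of null steps only

**Lemma 3.3** *Suppose that $k\to\infty$, and that every iteration $k\ge\bar k$ executes Step 2 once and makes a null step. Then $V_k\to0$.*

*Proof* For $k\ge\bar k$, the set $C_k$ and the quantities $\hat u^k=\hat u$, $f_{\hat u}^k=f_{\hat u}$, $e_k=e$ are fixed, $t_{k+1}\le t_k$, and (2.9) holds. Since the descent test fails, (1.2) gives

$$f_{\hat u}-f_{k+1}(u)\le\kappa v_k-\langle g^{k+1},u-u^{k+1}\rangle\quad\text{for all }u.\tag{3.2}$$

Put $u=u^{k+2}\in C_k$ in (2.6) and (3.2). Both left sides are then at least $v_{k+1}$, because $\check f_{k+1}\ge\max\{\bar f_k,f_{k+1}\}$. Also, $w_{k+1}\le v_{k+1}-|u^{k+2}-\hat u|^2/2t_k$, because $t_{k+1}\le t_k$. With $s_k:=|u^{k+2}-u^{k+1}|$, we obtain

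$$w_{k+1}\le w_k-s_k^2/2t_k,\tag{3.3}$$

$$v_{k+1}\le\kappa v_k+|g^{k+1}|s_k.\tag{3.4}$$

Since $w_k\ge0$ and $t_k\le t_{\bar k}$, (3.3) shows that $w_k\le w_{\bar k}$ and $s_k\to0$. By (2.7), $t_k|p^k|^2$ is then bounded. Hence so are $v_k=w_k+t_k|p^k|^2/2$ and $|u^{k+1}-\hat u|^2=t_k^2|p^k|^2$. Next, (3.2) with $u=u^{k+1}+d$ and $f_{k+1}\le f$ gives

$$|g^{k+1}|=\max_{|d|\le1}\,\langle g^{k+1},d\rangle\le\kappa v_k-f_{\hat u}+\max_{|d|\le1}f(u^{k+1}+d),\tag{3.5}$$

which is bounded because the finite convex function $f$ is continuous.

Now (3.4) yields $\limsup_kv_k\le\kappa\limsup_kv_k<\infty$. As $\kappa<1$ and $v_k\ge0$, we get $v_k\to0$. Then $w_k\to0$ and $p^k\to0$ by (2.9), and $V_k\to0$ by (2.7). □

### 3.4 Synthesis

One iteration may execute Step 4 several times. In the theorem, $V_k$ stands for the smallest value tested there during iteration $k$. Thus values computed before a correction count, as they do in [6, Lem. 3.2]; see Rem. 3.5(3).

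**Theorem 3.4** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex, let the oracle satisfy* (1.2), *and suppose that Algorithm* 2.2 *performs infinitely many iterations. Put $f_{\hat u}^\infty:=\lim_kf_{\hat u}^k$ and $\varepsilon_f^\infty:=\limsup_ke_k$.*

(1) *We have $f_{\hat u}^k\downarrow f_{\hat u}^\infty\le f_*$. If $f_{\hat u}^\infty>-\infty$, then $V_k\to0$ along some infinite set $K\subset\mathbb{N}$.*

(2) *If $\varepsilon_f^\infty<\infty$, then*

$$f_*\le\liminf_kf(\hat u^k)\le\limsup_kf(\hat u^k)=f_{\hat u}^\infty+\varepsilon_f^\infty\le f_*+\varepsilon_f^\infty,$$

*and a set $K$ as in* (1) *exists whenever $f_*>-\infty$.*

*Proof* (1) Monotonicity was noted in Rem. 2.3(2), so we may assume that $f_{\hat u}^\infty>-\infty$. Every $V_k$ is positive, since the method does not stop. If $\liminf_kV_k>0$, then (3.1) holds. Lemmas 3.1 and 3.2 then give the hypothesis of Lemma 3.3, whose conclusion contradicts (3.1). Hence $K$ exists. Letting $k\to\infty$ along $K$ in (2.5) gives $f_{\hat u}^\infty\le f(u)$ for every $u\in C$.

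(2) Take lower and upper limits in $f_*\le f(\hat u^k)=f_{\hat u}^k+e_k$, and use (1). If $f_*>-\infty$, this gives $f_{\hat u}^\infty\ge f_*-\varepsilon_f^\infty>-\infty$, so (1) provides $K$. □

The proof is now complete. The remaining remarks concern its scope and its sources.

**Remark 3.5** (1) Theorem 3.4 contains [6, Thm. 3.6], including the existence of $K$. That theorem assumes in addition that the oracle is *locally bounded*, i.e., that $\{g^k\}$ is bounded whenever $\{u^k\}$ is. Under this assumption (3.5) can be deleted. Since values of $f$ outside $C$ are used nowhere else, the proof also covers the extension in [6, Rem. 3.7(1)], where the oracle is locally bounded and $f$ is finite and convex only on $C$.

(2) Runs with finitely many iterations reach $f_{\hat u}^k\le f_*$. If the method stops, this is (2.5) with $V_k=0$. If it cycles forever within one iteration, then (3.1) fails by Lemma 3.2, so (2.5) holds with arbitrarily small $V_k$.

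(3) The claim about $K$ would be false, here and in [6], if only the last value of $V_k$ in each iteration counted. Take $n=1$, $f(u)=\max\{-u,0\}$, $u^1=0$, $I_1=\{1\}$, $\kappa=1/2$, $t_1=t_{\min}=0.8$ and $a_k:=10^{(1-k)/2}$. Let $f_1(u)=-1-u$, let $f_k(u)=-a_ku$ for $k\ge2$, and use

$$\check f_k(u):=\max\{\bar f_{k-1}(u),\ -a_ku,\ -2-a_ku/2\}.$$

By induction, iteration $k$ starts with $\hat u^k=0$, $f_{\hat u}^k=-1$ and $t_k=0.8/a_k^2$. It first finds $u^{k+1}=0.8/a_k$, $w_k=-0.6$ and $V_k=a_k$. After one correction it finds $u^{k+1}=4/a_k$, $\bar f_k(u)=-2-a_ku/2$, $v_k=3$, $w_k=2$ and $V_k=1$. A null step follows, since $f_u^{k+1}=-4/\sqrt{10}>-5/2$. Thus the last value of $V_k$ is always 1.

**Remark 3.6** (1) Inequalities (2.6) and (3.3) are classical. Versions appear in [2], [6, Eqs. (3.4)–(3.6)], [7, Lem. 2] and [8, Lem. 4.1], and for exact oracles $w_k$ is the model's proximal gap used in [3]. Our departure from these arguments is (3.2), with its consequences (3.4) and (3.5). They replace the analysis of the approximation errors $\check\gamma_k$ and the prox differences $\Delta_k$ in [6, Eqs. (3.8)–(3.9)], as well as the local boundedness assumption.

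(2) In [6, Lem. 2.2(4)], the optimality estimate on $C$ is derived by projecting a normal vector of $C_k$ onto the normal cone of $C$ and building a second family of linearizations. Lemma 2.1(1) avoids this construction. The coordinatewise bounds that it uses do occur in [6, Lem. 5.1], where they serve for primal recovery.

(3) The use of $|\hat u^k|^2$ at descent steps is taken from [6, Lem. 3.5]. Writing $V_k$ in terms of the trial point turns the stepsize-weighted summation used there into a fixed decrease per step. The bound in Lemma 3.2 is [6, Eq. (2.16)]. Under (3.1), one application of it replaces the separate cases of [6, Lems. 3.1, 3.2 and 3.4].
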